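\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\ba}{\mathbf{a}}

\begin{document}

\title{The Large-Population Limit of Forward-Backward Stochastic Systems Fully Coupled through the Backward State-Average}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies large populations of forward-backward stochastic differential equations (FBSDEs) in which the average of the scalar backward states feeds back into the $d$-dimensional forward dynamics. The coefficients are bounded and Lipschitz, and the noise is additive and nondegenerate. No short horizon, monotonicity, order structure or potential is assumed. In this generality the usual consistency condition can give a wrong answer even when it has exactly one solution. We prove that the correct condition is obtained by ironing its shooting function at every instant. The resulting function $V$ of time, distribution and backward average is almost surely conserved by the $N$-agent system, up to an error of order $N^{-1/\max(d,6)}$ times a moment factor. Hence the initial backward average converges for all but countably many constant shifts of the terminal condition. All limit trajectories, which may be random, lie on a level set of $V$. A solution of the usual consistency condition which lies on this level set transversally is the limit of the population, and in a game it yields an $\epsilon$-Nash equilibrium. We also obtain the limit of the exact open-loop Nash strategies, again outside countably many shifts, for linear-state games which need not be monotone, submodular or potential.
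\end{abstract}

\noindent{\bf Key words:} backward state-average, consistency condition, entropy solution, $\epsilon$-Nash equilibrium, fully coupled FBSDE, mean-field limit.

\section{Introduction}

The mean-field method \cite{HMC,LL} replaces the aggregate state of a large population by a deterministic flow, which is then fixed by a consistency condition. For forward dynamics with Lipschitz coefficients, propagation of chaos justifies this on every horizon. Huang, Wang and Xiao \cite{HWX} brought the method to agents whose states solve FBSDEs, in a linear-quadratic model where the forward states do not see the backward ones. They proposed two further problems: full coupling, and interaction through the backward state-average. We study a nonlinear model with both features. The backward state-average, which may be read as a price or a shared expectation, enters the forward dynamics of every agent.

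Full coupling changes the nature of the limit. Under nondegenerate noise the $N$-agent system is uniquely solvable on every horizon \cite{MPY,D}, whereas its formal McKean--Vlasov limit can have many solutions \cite{CD}. The general convergence theorems for coupled systems work where the limit problem is stable, typically under a short horizon or monotonicity \cite{LT,BWZ}. The recent well-posedness theory for games with forward-backward states \cite{ZH} also rests on monotonicity. Without uniqueness, compactness arguments \cite{La} describe the possible limits but do not say which one occurs. The limit has been identified for games that reduce to a one-dimensional conservation law \cite{CDFP,DF}, for linear-quadratic potential games \cite{CDi}, and for submodular potential games \cite{DJS}.

The obstacle is that the limiting decoupling field solves a quasilinear transport equation on the space of probability measures, and develops shocks. Kruzhkov's $L^1$ theory \cite{Kr} is not available there, since there is no Lebesgue measure. In the potential case one can pass through a Hamilton--Jacobi equation \cite{CDe}. Graber and M\'esz\'aros \cite{GM} isolated a scalar transport equation of this type, defined its entropy solutions when it reduces to finite dimension, and left the general case open.

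We assume that the coefficients are bounded and Lipschitz, that the noise is additive and nondegenerate, and that the backward states are scalar and act only through their average. The horizon and the dependence on the distribution of the forward states are otherwise arbitrary. The results are as follows.
\begin{itemize}
\item[(i)] An explicit transport-and-ironing scheme converges to a function $V(t,\mu,y)$. The $N$-agent system stays almost surely near one level of $V$, with a polynomial rate (Theorem \ref{main}). This is stable under uniformly small adapted errors and under additional small noise, common or private.
\item[(ii)] For each initial law with finite second moment, the initial backward average converges for all but countably many shifts of the terminal condition (Corollary \ref{cor}).
\item[(iii)] A solution of the usual consistency condition is a limit of the population only if it lies on that level of $V$, and it is the limit if it does so transversally (Theorem \ref{traj}). A unique solution can fail this test (Proposition \ref{example}).
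\item[(iv)] Transversal mean-field equilibria give $\epsilon$-Nash equilibria (Theorem \ref{epsnash}). In linear-state games the exact open-loop Nash strategies converge outside countably many shifts (Theorem \ref{exact}).
\end{itemize}

Two ideas come from earlier work. Solving for a monotone family of data and inverting it is Brenier's formulation of finite-dimensional conservation laws \cite{Br}, where the monotonicity constraint and a splitting scheme already appear; see also Giga \cite{Gi}. Absorbing $O(1/N)$ errors by a shift is used in \cite{DJS}, following \cite{LS}, where the shift is in space and needs submodularity. The new ingredients here are a gradient bound which is uniform in $N$ and needs no sign condition (Lemma \ref{harnack}), and a replacement for the $L^1$ estimate. The latter integrates an exponential over a family of test populations with about $\sqrt N$ parameters (Proposition \ref{key}).

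Section 2 formulates the model. Section 3 constructs the limiting problem and states the main theorem, which is proved in Section 4. Section 5 treats the trajectories, Section 6 treats games, and Section 7 concludes.

\section{Problem formulation}

Fix $T>0$ and $d\ge1$. Let $\mathcal P_p$ be the space of probability measures on $\R^d$ with finite $p$-th moment, let $\dd$ be the $1$-Wasserstein distance, and let $\|\mu\|_2=(\int|x|^2d\mu)^{1/2}$. For $\bx=(x_1,\dots,x_N)\in(\R^d)^N$ we write $\mu_\bx=\frac1N\sum_i\delta_{x_i}$, and $\nabla_i$ is the gradient in $x_i$.

Agent $\mathcal A_i$ has a forward state $x_i\in\R^d$ and a backward state $y_i\in\R$, which satisfy
\begin{equation}\label{sys}
\left\{\begin{aligned}
dx_i(t)&=b\big(t,x_i(t),\mu^N_t,y^{(N)}(t)\big)dt+dB_i(t),\qquad x_i(0)=x_{i0},\\
-dy_i(t)&=f\big(t,x_i(t),\mu^N_t,y^{(N)}(t)\big)dt-\sum_{j=1}^Nz_{ij}(t)\,dB_j(t),\\
y_i(T)&=g\big(x_i(T),\mu^N_T\big)+c .
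\end{aligned}\right.
\end{equation}
Here $\mu_t^N=\mu_{\bx(t)}$, $y^{(N)}=\frac1N\sum_iy_i$ is the backward state-average, and $c\in\R$ is a shift of the terminal condition. The noise is
$$B_i=\sigma W_i+\nu\widetilde W_i,\qquad 0\le\nu\le1,$$
where $\sigma$ is a constant $d\times d$ matrix and the $W_i$ are independent standard Brownian motions in $\R^d$. The vector $(\widetilde W_1,\dots,\widetilde W_N)$ is a Brownian motion independent of the $W_i$. Each $\widetilde W_i$ is standard, and their correlations are arbitrary. The main case is $\nu=0$. The second term lets us treat small common or private noise at the same time. We assume:

\begin{description}
\item[(H1)] $b,f,g$ are bounded and Lipschitz in $(x,\mu,y)\in\R^d\times\mathcal P_1\times\R$, uniformly in $t$. Moreover, $[0,T]$ is a finite union of intervals on each of which $b,f$ are uniformly Lipschitz in $t$.
\item[(H2)] The covariance matrix $\ba$ of $(B_1(1),\dots,B_N(1))$ is nonsingular.
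\end{description}

Under (H1)--(H2), system \eqref{sys} has a unique solution for square integrable initial states independent of the noise, and $(y_i(t))_i$ is a deterministic function of $(t,\bx(t))$ \cite{D}. The letter $K$ denotes constants depending only on $d,T,|\sigma|$ and the constants in (H1). They do not depend on $N,\nu,c$ or the smallest eigenvalue of $\ba$.

Put $F(t,\mu,y)=\int f(t,x,\mu,y)\mu(dx)$ and $G(\mu)=\int g(x,\mu)\mu(dx)$. These are again bounded and Lipschitz. For the applications to games we allow errors in the equations.

\begin{definition}\label{def}
Consider a filtration $\{\mathcal F_t\}$ satisfying the usual conditions, for which $(B_1,\dots,B_N)$ is a Brownian motion. An adapted c\`adl\`ag pair $(\bx,Y)$ is an $\varepsilon$-solution if
\begin{align*}
dx_i(t)&=\big[b(t,x_i(t),\mu^N_t,Y_t)+e_i(t)\big]dt+dB_i(t),\qquad 1\le i\le N,\\
Y_t&=\E\Big[G(\mu^N_T)+c+e_*+\int_t^T\big(F(s,\mu^N_s,Y_s)+e_0(s)\big)ds\,\Big|\,\mathcal F_t\Big]
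\end{align*}
for progressively measurable $e_0,\dots,e_N$ and an $\mathcal F_T$-measurable $e_*$ such that, almost surely and for all $t$, $\frac1N\sum_{i=1}^N|e_i(t)|+|e_0(t)|+|e_*|\le\varepsilon$.
\end{definition}

The solution of \eqref{sys} gives the $0$-solution $(\bx,y^{(N)})$.

\begin{remark}\emph{For fixed $c$, linear growth of $b$ and $f$ in $y$ is harmless, and so is a term $Cy_i$ in the driver. In these cases $y^{(N)}$ is bounded a priori, and one can truncate $b$ and $F$ outside its range.}\end{remark}

\noindent\textbf{Problem (I).} Determine the behavior of $(\mu^N,y^{(N)})$ as $N\to\infty$.

\section{The Limiting Problem}

Given $(t,\mu,y)$, solve forward in time the McKean--Vlasov system
\begin{equation}\label{shoot}
d\bar x_s=b(s,\bar x_s,\bar\mu_s,\bar y_s)ds+\sigma dW_s,\qquad d\bar y_s=-F(s,\bar\mu_s,\bar y_s)ds,\qquad \bar\mu_s=\mathrm{Law}(\bar x_s),
\end{equation}
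from $(\bar\mu_t,\bar y_t)=(\mu,y)$, and write $S_{t,s}(\mu,y)=(\bar\mu_s,\bar y_s)$. By synchronous coupling, the flow $S_{t,s}$ is $e^{K(s-t)}$-Lipschitz for the distance $\dd(\mu,\mu')+|y-y'|$. The usual consistency condition is the following.

\medskip
\noindent\textbf{Problem (II).} Find a solution of \eqref{shoot} on $[0,T]$ with $\bar\mu_0=\mu_0$ and $\bar y_T=G(\bar\mu_T)+c$.
\medskip

Let $V_T(\mu,y)=y-G(\mu)$, and define the shooting function $V^0(t,\cdot)=V_T\circ S_{t,T}$. Problem (II) asks for the roots $y$ of $V^0(0,\mu_0,y)=c$. We now modify $V^0$ so that it stays nondecreasing in $y$.

Let $\varphi:\R\to\R$ be Lipschitz with $\varphi(y)-y$ bounded. Its \emph{ironing} $\Pi\varphi$ is the derivative of the convex envelope of a primitive of $\varphi$. Equivalently, by the max-min formula of isotonic regression \cite{BBBB},
\begin{equation}\label{maxmin}
\Pi\varphi(y)=\sup_{a<y}\ \inf_{a'>y}\ \frac1{a'-a}\int_a^{a'}\varphi(v)dv .
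\end{equation}

\begin{lemma}\label{iron}
\emph{(a)} The operator $\Pi$ fixes nondecreasing functions, does not increase distances in the supremum norm, and does not increase Lipschitz constants.

\emph{(b)} If $\chi$ is continuous and nondecreasing, and $H\ge0$ is convex and $C^1$, then
$$\int_\R H(\chi-\Pi\varphi)\,dy\le\int_\R H(\chi-\varphi)\,dy .$$
\end{lemma}
{\it Proof.} By \eqref{maxmin}, $\Pi$ preserves order and commutes with translations and with the addition of constants. This gives (a). In particular $\Pi\varphi(y)-y$ is bounded.

Let $n\ge0$ be the primitive minus its convex envelope, so that $n'=\varphi-\Pi\varphi$. On $\{n=0\}$ we have $n'=0$. On a component $I$ of $\{n>0\}$ the function $\Pi\varphi$ equals a constant $p$, so $I$ is bounded. By convexity and integration by parts,
$$\int_I\big[H(\chi-\varphi)-H(\chi-p)\big]dy\ge-\int_IH'(\chi-p)\,n'\,dy=\int_In\,d\big[H'(\chi-p)\big]\ge0 .$$
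Summing over $I$ gives (b). \hfill$\Box$

\medskip
For a partition $\pi=\{0=s_0<\dots<s_M=T\}$ with mesh $|\pi|$, define $V^\pi$ backward in time by $V^\pi(T,\cdot)=V_T$ and
\begin{equation}\label{scheme}
\left\{\begin{aligned}
V^\pi(s,\mu,y)&=V^\pi\big(s_{k+1},S_{s,s_{k+1}}(\mu,y)\big),\qquad s_k<s<s_{k+1},\\
V^\pi(s_k,\mu,\cdot)&=\Pi\big[V^\pi(s_k+,\mu,\cdot)\big].
\end{aligned}\right.
\end{equation}

\begin{lemma}\label{bounds}
Under \emph{(H1)}, $V^\pi$ is $K$-Lipschitz in $(\mu,y)$, $|V^\pi-y|\le K$, and $\partial_yV^\pi\ge-K|\pi|$.
\end{lemma}
{\it Proof.} A transport step of length $h$ multiplies the Lipschitz constant by at most $e^{Kh}$ and adds at most $h\|F\|_\infty$ to $\sup|V^\pi-y|$. Ironing increases neither. For the last claim we may assume that $|\pi|$ is small. Start \eqref{shoot} at time $s$ from $(\mu,y)$ and $(\mu,y')$, with $y<y'$. At the next node the $y$-components are still ordered, and the measures are within $K|\pi|(y'-y)$ of each other. At that node $V^\pi$ is nondecreasing in $y$, and the claim follows. \hfill$\Box$

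\medskip
We can now state the main result. Its proof is given in Section 4. Throughout,
$$\kappa=1/\max(d,6).$$

\begin{theorem}\label{main}
Under \emph{(H1)}, the limit $V=\lim_{|\pi|\to0}V^\pi$ exists at every point of $[0,T]\times\mathcal P_1\times\R$. It is $K$-Lipschitz in $(\mu,y)$, nondecreasing in $y$, and $|V-y|\le K$. If \emph{(H2)} also holds, then for every $N$ and $c$, every $\varepsilon$-solution satisfies, almost surely and for all $t\in[0,T]$,
\begin{equation}\label{mainest}
\big|V(t,\mu^N_t,Y_t)-c\big|\le K\Big[\varepsilon+\nu^{1/3}+\big(1+\|\mu^N_t\|_2\big)N^{-\kappa}\Big].
\end{equation}
\end{theorem}

We call $V(t,\mu,y)=c$ the \emph{ironed consistency condition}. Its roots $y$ form a nonempty compact interval $[U^-(t,\mu,c),U^+(t,\mu,c)]$. These intervals are disjoint for different $c$, so the set of \emph{shock values}
$$\mathcal S(t,\mu)=\{c:\ U^-(t,\mu,c)<U^+(t,\mu,c)\}$$
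is at most countable. For $c\notin\mathcal S(t,\mu)$ we denote the unique root by $U(t,\mu,c)$. For some statements we use the standard setting:

\begin{description}
\item[(H3)] $\nu=0$, $\sigma$ is invertible, and the $x_{i0}$ are i.i.d.\ with law $\mu_0\in\mathcal P_2$, independent of the noise.
\end{description}

\begin{corollary}\label{cor}
Assume \emph{(H1)--(H2)}.

\emph{(a)} Let $(\bx^N,Y^N)$ be $\varepsilon_N$-solutions, with $\varepsilon_N\to0$ and $\nu=\nu_N\to0$. Suppose that $\dd(\mu^N_0,\mu_0)\to0$ in probability and that $\|\mu_0^N\|_2$ is bounded in probability. Then $Y^N_0\to U(0,\mu_0,c)$ in probability for every $c\notin\mathcal S(0,\mu_0)$.

\emph{(b)} Under \emph{(H3)}, for every interval $I$ of length one, the solution of \eqref{sys} satisfies
$$\int_I\E\big|y^{(N)}(0)-U(0,\mu_0,c)\big|\,dc\le K(1+\|\mu_0\|_2)N^{-\kappa}.$$

\emph{(c)} For all $c$ outside one countable set, $\{\mu_0:c\notin\mathcal S(0,\mu_0)\}$ is a dense $G_\delta$ subset of $\mathcal P_2$ with its $2$-Wasserstein topology.
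\end{corollary}

We use the following case of \cite[Theorem 1]{FG}, obtained with moment exponent $7/4$. If $\xi=(\xi_1,\dots,\xi_N)$ is an i.i.d.\ sample of $\mu\in\mathcal P_2$, then
\begin{equation}\label{fg}
\E\,\dd(\mu_\xi,\mu)\le K\|\mu\|_2N^{-1/\max(d,3)} .
\end{equation}

\noindent{\it Proof of Corollary \ref{cor}.} Let $\rho$ be the right side of \eqref{mainest} at $t=0$, plus $K\dd(\mu^N_0,\mu_0)$. Then
$$U^-(0,\mu_0,c-\rho)\le Y_0^N\le U^+(0,\mu_0,c+\rho),$$
which gives (a). The functions $U^\pm$ are nondecreasing in $c$ and $|U^\pm-c|\le K$. Hence the integral over $c\in I$ of the gap between the two bounds is at most $K\rho$, and (b) follows from \eqref{fg}. For (c), discard the shock values of a countable dense set of laws, and note that $U^+-U^-$ is upper semicontinuous in $\mu$. \hfill$\Box$

\begin{remark}\label{rem}\emph{(1) Suppose that Problem (II) is uniquely solvable for every initial time, initial law and $c$. Then $V^0$ is increasing in $y$, ironing is never active, and $V=V^0$. For small $T$ one even has $\partial_yV^0\ge1/2$.}

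\emph{(2) Formally, $U$ solves
$$\partial_tU+\int\Big[b(t,x,\mu,U)\cdot D_\mu U+\tfrac12\mathrm{tr}\big(\sigma\sigma^\top D_xD_\mu U\big)\Big]\mu(dx)+F(t,\mu,U)=0,\qquad U(T)=G+c.$$
The flat parts of $V$ are its shocks, and ironing plays the role of the equal-area rule. The first part of Theorem \ref{main} allows $\sigma=0$. With $\sigma=0$ and $F=0$ this is the type of equation considered in \cite{GM}. For bounded Lipschitz data the theorem gives it a canonical vanishing-noise solution for each $c\notin\mathcal S(t,\mu)$, with no reduction to finite dimension.}\end{remark}

\section{The Ironed Consistency Condition}

In this section (H1)--(H2) are in force. The proof of Theorem \ref{main} needs four lemmas and one proposition.

Convolve $b(t,x_i,\mu_\bx,y)$, $F(t,\mu_\bx,y)$ and $G(\mu_\bx)$ in $(\bx,y)$ with the centered Gaussian density of covariance $N^{-2}I$. This gives functions $b_i^N,F^N,G^N$ which are smooth in $(\bx,y)$, lie within $K/N$ of the original ones, and satisfy
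\begin{equation}\label{coef}
|\nabla_jb_i^N|\le K\big(\mathbf 1_{i=j}+N^{-1}\big),\qquad N|\nabla_jF^N|+N|\nabla_jG^N|+|\partial_yb^N_i|+|\partial_yF^N|\le K .
\end{equation}
Let $U^N(t,\bx,c)$ solve
\begin{equation}\label{pde}
\partial_tU^N+\tfrac12\mathrm{tr}(\ba\nabla^2U^N)+\sum_ib_i^N(t,\bx,U^N)\cdot\nabla_iU^N+F^N(t,\bx,U^N)=0,\qquad U^N(T)=G^N+c .
\end{equation}
By the classical theory \cite{LSU,MPY}, applied on each interval of (H1), there is a unique bounded solution. It is piecewise $C^1$ in $t$ and smooth in $(\bx,c)$, and its derivatives are bounded by constants that depend on $N$ and $\ba$. The maximum principle gives $|U^N-c|\le K$.

The quantity $N|\nabla_iU^N|$ is in general not bounded uniformly in $N$. However, it is controlled by the derivative in $c$.

\begin{lemma}\label{harnack}
$1+N\max_i|\nabla_iU^N|\le K\,\partial_cU^N$.
\end{lemma}
{\it Proof.} Fix $c$ and consider the linearized operator
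$$\mathcal L=\partial_t+\tfrac12\mathrm{tr}(\ba\nabla^2)+\sum_ib_i^N\cdot\nabla_i+k,\qquad k=\sum_i\partial_yb_i^N\cdot\nabla_iU^N+\partial_yF^N .$$
Let $\mathsf P_{t,s}$ be its Feynman--Kac propagator, which preserves positivity. The function $v=\partial_cU^N$ satisfies $\mathcal Lv=0$ and $v(T)=1$. So $v(t)=\mathsf P_{t,s}v(s)$ and $v\ge e^{-T\|k\|_\infty}>0$.

Let $p$ range over the constant $1$ and the components of the vectors $N\nabla_jU^N$, and put $P=\max_p|p|$. We have
$$\mathcal L1=k,\qquad \mathcal L(N\nabla_jU^N)=-N\sum_i(\nabla_jb_i^N)^\top\nabla_iU^N-N\nabla_jF^N .$$
By \eqref{coef}, $|\mathcal Lp|\le KP$ and $|p(T)|\le K$ for every $p$. The function $R(t)=\sup_\bx P(t,\bx)/v(t,\bx)$ is bounded, and
$$|p(t)|\le K\,\mathsf P_{t,T}1+K\int_t^TR(s)\,\mathsf P_{t,s}v(s)\,ds=K\Big(1+\int_t^TR(s)ds\Big)v(t).$$
Gronwall's inequality gives $R\le K$. \hfill$\Box$

\medskip
Let $V^N(t,\bx,\cdot)$ be the inverse of $c\mapsto U^N(t,\bx,c)$. It is smooth in $(\bx,y)$ with bounded derivatives, and Lemma \ref{harnack} says that
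\begin{equation}\label{lipVN}
|V^N-y|\le K,\qquad 0<\partial_yV^N\le K,\qquad |\nabla_iV^N|\le K/N .
\end{equation}

\begin{lemma}\label{sandwich}
Every $\varepsilon$-solution satisfies $|V^N(t,\bx(t),Y_t)-c|\le K(\varepsilon+1/N)$, almost surely for all $t$.
\end{lemma}
{\it Proof.} Write the equations of Definition \ref{def} with $b_i^N,F^N,G^N$. The errors are then bounded by $\varepsilon'=\varepsilon+K/N$. Put $c(t)=c+\varepsilon'(1+K_0(T-t))$ and $D_t=U^N(t,\bx(t),c(t))-Y_t$. By It\^o's formula and \eqref{pde},
$$dD_t=-(k_tD_t+\varrho_t)dt+dM_t,\qquad \varrho_t=K_0\varepsilon'\partial_cU^N-\sum_ie_i\cdot\nabla_iU^N-e_0 .$$
Here $M$ is a square integrable martingale, and $k_t$ is a bounded process made of difference quotients of $b_i^N$ and $F^N$ in $y$. By Lemma \ref{harnack}, $\varrho_t\ge0$ for a suitable $K_0\le K$. So $e^{\int_0^tk_sds}D_t$ is a supermartingale. Since $D_T\ge0$, we get $D_t\ge0$, that is, $V^N(t,\bx(t),Y_t)\le c(t)$. The lower bound is symmetric. \hfill$\Box$

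\medskip
It remains to compare $V^N$ with $V^\pi$. Put $\delta=N^{-1}+\nu^2$.

\begin{lemma}\label{eqV}
Let $\psi$ be smooth, with $\frac12\le\psi'\le\frac32$ and bounded higher derivatives. Then $\widehat V=\psi(V^N)$ satisfies
\begin{equation}\label{kinetic}
\partial_t\widehat V+\tfrac12\mathrm{tr}(\ba\nabla^2\widehat V)+\sum_ib_i^N(t,\bx,y)\cdot\nabla_i\widehat V-F^N(t,\bx,y)\,\partial_y\widehat V=\partial_ym,\qquad m=\frac{\nabla\widehat V^\top\ba\nabla\widehat V}{2\,\partial_y\widehat V}.
\end{equation}
Moreover, $m\ge0$ is bounded for fixed $N$ and $\ba$, and $2m\,\partial_y\widehat V=\nabla\widehat V^\top\ba\nabla\widehat V\le K\delta$.
\end{lemma}
{\it Proof.} Differentiate the identity $\widehat V(t,\bx,U^N(t,\bx,c))=\psi(c)$. With $\zeta=\nabla U^N=-\nabla\widehat V/\partial_y\widehat V$, we get $\partial_y\widehat V\,\partial_tU^N=-\partial_t\widehat V$ and
$$-\partial_y\widehat V\,\mathrm{tr}(\ba\nabla^2U^N)=\mathrm{tr}(\ba\nabla^2\widehat V)+2\zeta^\top\ba\nabla\partial_y\widehat V+\zeta^\top\ba\zeta\,\partial_y^2\widehat V=\mathrm{tr}(\ba\nabla^2\widehat V)-2\partial_ym .$$
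Multiplying \eqref{pde} by $-\partial_y\widehat V$ gives \eqref{kinetic}. By \eqref{lipVN},
$$\nabla\widehat V^\top\ba\nabla\widehat V\le\sum_i|\sigma^\top\nabla_i\widehat V|^2+\nu^2\Big(\sum_i|\nabla_i\widehat V|\Big)^2\le K\delta .$$
Finally, $m\le K\delta\sup\partial_cU^N<\infty$. \hfill$\Box$

\medskip
Equation \eqref{kinetic} transports $\widehat V$ with a velocity that depends on $y$. We now build a finite-dimensional family of populations in which each of these velocities is, approximately, a coordinate direction. Put
$$q=\lceil\delta^{-1/6}\rceil,\qquad \lambda=q^5,\qquad r=q^{-3},\qquad \tau=Tq^{-2},\qquad t_j=j\tau .$$
Then $q^{-6}\le\delta\le64q^{-6}$. Fix $\bx\in(\R^d)^N$ and numbers $\eta_1,\dots,\eta_q$. The parameter is $\theta=(\theta_{jl})$, with $0\le j<q^2$ and $1\le l\le q$. At time $s$ it ranges over the product of simplices
$$D_s=\Big\{\theta\in[0,\infty)^{q^3}:\ \sum_l\theta_{jl}\le r+\min\{(s-t_j)^+,\tau\}\ \text{ for all }j\Big\}.$$
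For a starting point $x$ and a Brownian path $W$, define $\Phi^\theta=\Phi^\theta(x,W)$ by $\Phi_0^\theta=x$ and
\begin{equation}\label{test}
\Phi^\theta_s=\Phi^\theta_{t_j}+\sum_{l=1}^q\theta_{jl}\,b\big(t_j,\Phi^\theta_{t_j},\mu^\theta_{t_j},\eta_l\big)+\sigma(W_s-W_{t_j}),\qquad t_j<s\le t_{j+1}.
\end{equation}
Here $\mu_s^\theta$ is the law of $\Phi_s^\theta(\xi,W)$, where $\xi$ has law $\mu_\bx$ and is independent of $W$. The test population is $X^\theta_s=\big(\Phi_s^\theta(x_i,W_i)+\nu\widetilde W_i(s)\big)_{1\le i\le N}$.

\begin{lemma}\label{lln}
Let $\Delta_s=\sup_{\theta\in D_T}\dd(\mu_{X_s^\theta},\mu_s^\theta)$. Then $\E\Delta_s\le K\big[q^{-1}+(1+\|\mu_\bx\|_2)N^{-\kappa}\big]$ for every $s$.
\end{lemma}
{\it Proof.} The terms $\nu\widetilde W_i$ contribute at most $K\nu\le K/q$, so we omit them. On $D_T$ we have $|\theta|_1\le T+1$. By the discrete Gronwall inequality, $\Phi_s^\theta(x,W)$ is $K$-Lipschitz in $x$ and in $\theta$ (for the norm $|\cdot|_1$), uniformly in $W$. Also $|\Phi^\theta_s-x-\sigma W_s|\le K$.

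Fix $\theta$ and let $\zeta^\theta=\dd(\mu_{X_s^\theta},\mu_s^\theta)$. Draw an i.i.d.\ sample $\xi$ of $\mu_\bx$, independent of the noise, and match it optimally with $\bx$. Replacing each $x_i$ by its partner changes $\zeta^\theta$ by at most $K\dd(\mu_\xi,\mu_\bx)$. Up to relabelling, it turns $X_s^\theta$ into an i.i.d.\ sample of $\mu_s^\theta$. Using \eqref{fg} twice, we obtain $\E\zeta^\theta\le K(1+\|\mu_\bx\|_2)N^{-\kappa}$.

Next, $\zeta^\theta$ is $N^{-1}$-Lipschitz in each of the independent variables $\Phi_i=\Phi^\theta_s(x_i,W_i)$, and each $\Phi_i$ is a Gaussian vector plus a vector bounded by $K$. Let $\Phi_i'$ be an independent copy. By symmetrization, the $i$-th increment of the Doob martingale of $\zeta^\theta$ has conditional moment generating function at most $\E\cosh(a|\Phi_i-\Phi_i'|/N)\le e^{Ka^2/N^2}$. Hence $\E e^{a(\zeta^\theta-\E\zeta^\theta)}\le e^{Ka^2/N}$ for all real $a$.

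The set $D_T$ has a $q^{-1}$-net for $|\cdot|_1$ with at most $(Kq)^{q^3}$ points. The expected maximum of $\zeta^\theta-\E\zeta^\theta$ over this net is at most $K(q^3\log(Kq)/N)^{1/2}\le K/q$. Since $\zeta^\theta$ is $K$-Lipschitz in $\theta$, the lemma follows. \hfill$\Box$

\begin{proposition}\label{key}
For all $(t,\bx,y_0)$,
$$\limsup_{|\pi|\to0}\big|V^N(t,\bx,y_0)-V^\pi(t,\mu_\bx,y_0)\big|\le K\Big[\nu^{1/3}+(1+\|\mu_\bx\|_2)N^{-\kappa}\Big].$$
\end{proposition}
{\it Proof.} We take $t=0$; in general the same argument is run on $[t,T]$. Fix a sign $\iota\in\{-1,1\}$.

\medskip
\emph{Step 1: localization in $y$.} Let $c_0=V^N(0,\bx,y_0)$, and apply Lemma \ref{eqV} with
$$\psi(c)=c-\frac\iota2\Big(\sqrt{1+(c-c_0)^2}-1\Big).$$
By Lemma \ref{bounds} and \eqref{lipVN} there is a constant $K_1\le K$ such that, for all values of the arguments,
\begin{equation}\label{tail}
\Big|\iota\big[\widehat V(s,\bx',y)-V^\pi(s,\mu,y)\big]+\tfrac12|y-y_0|\Big|\le K_1 .
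\end{equation}
Put $R=4K_1+2$ and $\eta_l=y_0-R+2Rl/q$, and let $l(y)$ be the index of a point $\eta_l$ nearest to $y$. With the test populations built from $\bx$ and these $\eta_l$, define
$$w_s(\theta,y)=\iota\big[\widehat V(s,X_s^\theta,y)-V^\pi(s,\mu_s^\theta,y)\big],\qquad Z_s=\int_{D_s}\int_\R e^{\lambda w_s(\theta,y)}\,dy\,d\theta .$$
By \eqref{tail}, the region $|y-y_0|>R$ carries at most a fraction $e^{2\lambda K_1-\lambda R/2}=e^{-\lambda}$ of $Z_s$.

\medskip
\emph{Step 2: the equation for $w$.} Consider an open time interval contained in $(t_j,t_{j+1})$ which contains no node of $\pi$. Write $\partial_*=\partial/\partial\theta_{j,l(y)}$ and $F_*=F(s,\mu_s^\theta,y)$. Let $\chi_j=1$ if $[t_j,t_{j+1}]$ contains an endpoint of one of the intervals in (H1), and $\chi_j=0$ otherwise. Put
$$\mathcal E_s=\frac1q+\chi_j+\Delta_s+\frac1N\sum_i\Big(|W_i(s)-W_i(t_j)|+\nu|\widetilde W_i(s)|\Big).$$
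We claim that, for almost every $(\theta,y)\in D_T\times\R$,
\begin{equation}\label{dw}
dw_s=\big[-\partial_*w+F_*\partial_yw+\iota\,\partial_ym+\rho\big]ds+\iota\nabla\widehat V\cdot dB,\qquad |\rho|\le K\big(\mathcal E_s+\mathbf 1_{|y-y_0|>R}\big),
\end{equation}
where $m$ and $\nabla\widehat V$ are evaluated at $(s,X^\theta_s,y)$.

For the first term of $w$, we have $dX^\theta_s=dB(s)$ on our interval. By It\^o's formula and \eqref{kinetic}, the drift of $\widehat V(s,X^\theta_s,y)$ is $-\sum_ib_i^N\cdot\nabla_i\widehat V+F^N\partial_y\widehat V+\partial_ym$. On the other hand, \eqref{test} gives
$$\partial_*\big[\widehat V(s,X^\theta_s,y)\big]=\sum_i\beta_i\cdot\nabla_i\widehat V,\qquad \beta_i=b\big(t_j,\Phi^\theta_{t_j}(x_i,W_i),\mu^\theta_{t_j},\eta_{l(y)}\big).$$
By (H1), $\frac1N\sum_i|b_i^N-\beta_i|+|F^N-F_*|\le K(\mathcal E_s+\mathbf 1_{|y-y_0|>R})$. In view of \eqref{lipVN}, this term has the required form.

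For the second term, let $\Gamma(s,\theta,y)=V^\pi(s,\mu_s^\theta,y)$. For small $h>0$, \eqref{scheme} gives
\begin{equation}\label{char}
\Gamma(s,\theta,y)=V^\pi\big(s+h,S_{s,s+h}(\mu^\theta_s,y)\big).
\end{equation}
Start \eqref{shoot} from $\Phi^\theta_s(\xi,W)$ and drive it by the same $W$. This coupling shows that $S_{s,s+h}(\mu^\theta_s,y)$ is within $Kh$ of $(\mu^\theta_{s+h},y)$. So $\Gamma$ is Lipschitz in $s$, as well as in $(\theta,y)$. Let $\theta^h$ be $\theta$ with the coordinate $\theta_{j,l(y)}$ increased by $h$. Except at finitely many times $s$, the same coupling shows that the distance from $S_{s,s+h}(\mu^\theta_s,y)$ to $(\mu_{s+h}^{\theta^h},y-hF_*)$ is at most
$$h\,\E\big|b(s,\Phi_s^\theta,\mu_s^\theta,y)-b(t_j,\Phi^\theta_{t_j},\mu^\theta_{t_j},\eta_{l(y)})\big|+o(h)\le Kh\big(q^{-1}+\chi_j+\mathbf 1_{|y-y_0|>R}\big)+o(h).$$
By \eqref{char} and Lemma \ref{bounds}, a bound of the same form holds for $|\Gamma(s+h,\theta^h,y-hF_*)-\Gamma(s,\theta,y)|$. Rademacher's theorem now gives, almost everywhere,
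$$|\partial_s\Gamma+\partial_*\Gamma-F_*\partial_y\Gamma|\le K\big(q^{-1}+\chi_j+\mathbf 1_{|y-y_0|>R}\big).$$
This proves \eqref{dw}.

\medskip
\emph{Step 3: the drift of $Z$.} Apply It\^o's formula to $e^{\lambda w}$ and integrate in $(\theta,y)$. All coefficients in \eqref{dw} are bounded for fixed $N$ and $\ba$, and $e^{\lambda w}$ decays exponentially in $y$. This justifies the stochastic Fubini theorem and the integrations by parts below. We bound each contribution to the drift of $Z$ from below.

(i) In the variables $(\theta_{j1},\dots,\theta_{jq})$, the domain $D_s$ is the simplex $\Sigma_a=\{\theta_{jl}\ge0,\ \sum_l\theta_{jl}\le a\}$ with $a=r+s-t_j$. For a Lipschitz function $H\ge0$ and any $l$, integrating first in $\theta_{jl}$ shows that
$$\int_{\Sigma_a}\partial_{\theta_{jl}}H\le\frac{d}{da}\int_{\Sigma_a}H .$$
Use this for each $y$, with $H=e^{\lambda w}$ and $l=l(y)$. The term $-\partial_*w$ and the growth of $D_s$ together contribute a nonnegative amount.

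(ii) We have $\int\lambda e^{\lambda w}F_*\partial_yw\,dy=-\int e^{\lambda w}\partial_yF_*\,dy\ge-K\int e^{\lambda w}dy$.

(iii) Since $\iota\partial_yw=\partial_y\widehat V-\partial_yV^\pi$, Lemmas \ref{eqV} and \ref{bounds} give
$$\int\lambda e^{\lambda w}\iota\,\partial_ym\,dy=-\lambda^2\int e^{\lambda w}m\,\big(\partial_y\widehat V-\partial_yV^\pi\big)dy\ge-K\lambda^2\big(\delta+\|m\|_\infty|\pi|\big)\int e^{\lambda w}dy .$$

(iv) By Step 1, the term $\rho$ contributes at least $-K\lambda(\mathcal E_s+e^{-\lambda})Z_s$.

(v) The second order It\^o term is nonnegative. By Lemma \ref{eqV} and Minkowski's inequality, $d\langle Z\rangle_s\le K\lambda^2\delta Z_s^2ds$.

Since $\lambda^{-1}$, $e^{-\lambda}$ and $\lambda\delta$ are all at most $K/q$, we conclude that
\begin{equation}\label{sub}
d\Big(\frac1\lambda\log Z_s\Big)\ge-K\big(\mathcal E_s+\lambda\|m\|_\infty|\pi|\big)ds+dM_s
\end{equation}
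on our interval, where $M$ is a martingale.

\medskip
\emph{Step 4: the jumps of $Z$.} At a node $s_k$ of $\pi$, apply Lemma \ref{iron}(b) with $\chi=\widehat V(s_k,X_{s_k}^\theta,\cdot)$ and $H(v)=e^{\iota\lambda v}$. It shows that replacing $V^\pi(s_k)$ by $V^\pi(s_k+)$ does not decrease $Z$.

At a time $t_j$ we have $\sum_l\theta_{jl}\le r$ on $D_{t_j}$. So the jump in \eqref{test} changes $w$, and hence $\lambda^{-1}\log Z$, by at most $Kr$. The total loss is at most $Kq^2r=K/q$. If $t_j$ is also a node of $\pi$, we make the two changes one after the other. Together with \eqref{sub}, this yields
\begin{equation}\label{ZZ}
\frac1\lambda\log Z_0\le\E\Big[\frac1\lambda\log Z_T\Big]+K\Big(\frac1q+\E\int_0^T\mathcal E_sds+\lambda\|m\|_\infty|\pi|\Big).
\end{equation}

\emph{Step 5: the endpoints.} The function $w_0$ does not depend on $\theta$ and is $K$-Lipschitz in $y$. Hence
$$Z_0\ge\frac{|D_0|}{K\lambda}\exp\Big(\lambda\iota\big[V^N(0,\bx,y_0)-V^\pi(0,\mu_\bx,y_0)\big]\Big).$$
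At time $T$ we have $V^N=y-G^N(X^\theta_T)$ and $V^\pi=y-G(\mu_T^\theta)$. Therefore
$$w_T\le K\big(\Delta_T+N^{-1}\big)-\tfrac12\Big(\sqrt{1+(y-G^N(X_T^\theta)-c_0)^2}-1\Big),$$
and $Z_T\le K|D_T|\exp\big(K\lambda(\Delta_T+N^{-1})\big)$. The volumes satisfy $|D_T|/|D_0|=(1+Tq)^{q^3}$, so that $\lambda^{-1}\log(K\lambda|D_T|/|D_0|)\le K/q$. Inserting these bounds into \eqref{ZZ} and using Lemma \ref{lln}, we obtain
$$\iota\big[V^N(0,\bx,y_0)-V^\pi(0,\mu_\bx,y_0)\big]\le K\Big[\frac1q+(1+\|\mu_\bx\|_2)N^{-\kappa}+\lambda\|m\|_\infty|\pi|\Big].$$
Neither $\lambda$ nor $m$ depends on $\pi$, and $1/q\le N^{-1/6}+\nu^{1/3}$. Letting $|\pi|\to0$ for both signs completes the proof. \hfill$\Box$

\medskip
\noindent\emph{Proof of Theorem} \ref{main}. The scheme does not involve $N$, $\nu$ or $\widetilde W$. To prove that it converges, we may therefore take $\nu=1/N$ and independent $\widetilde W_i$, so that (H2) holds for any $\sigma$. Given $\mu\in\mathcal P_1$, choose $\bx^N$ with $\dd(\mu_{\bx^N},\mu)\to0$ and $\|\mu_{\bx^N}\|_2N^{-\kappa}\to0$. By Lemma \ref{bounds} and Proposition \ref{key},
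$$\limsup_{|\pi|\to0}V^\pi(t,\mu,y)-\liminf_{|\pi|\to0}V^\pi(t,\mu,y)\le K\Big[\dd(\mu_{\bx^N},\mu)+(1+\|\mu_{\bx^N}\|_2)N^{-\kappa}\Big]$$
for every $N$. So the limit $V$ exists, and it inherits the stated properties from Lemma \ref{bounds}. For any noise satisfying (H2), Proposition \ref{key} now bounds $|V^N(t,\bx,y)-V(t,\mu_\bx,y)|$. Combining this with Lemma \ref{sandwich} gives \eqref{mainest}. \hfill$\Box$

\section{The Limiting Trajectories}

From now on (H3) holds, and constants may also depend on $\|\mu_0\|_2$. For $y\in L^2(0,T)$, let $\Xi_t(y)$ be the law at time $t$ of the McKean--Vlasov diffusion
$$dx_t=b\big(t,x_t,\Xi_t(y),y_t\big)dt+\sigma dW_t,\qquad \Xi_0(y)=\mu_0 .$$

\begin{definition}
A solution $(\bar\mu,\bar y)$ of Problem \emph{(II)} is transversal if there is $\gamma>0$ such that
$$|V(t,\bar\mu_t,y)-c|\ge\gamma|y-\bar y_t|\qquad\text{for all }t\in[0,T],\ y\in\R .$$
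\end{definition}

Since the equation $V(t,\bar\mu_t,\cdot)=c$ has a root, transversality forces $V(t,\bar\mu_t,\bar y_t)=c$. It holds for small $T$ by Remark \ref{rem}. In general it concerns only the given trajectory, and it does not ask that Problem (II) be uniquely solvable.

\begin{theorem}\label{traj}
Assume \emph{(H1)} and \emph{(H3)}, and let $(\bx^N,Y^N)$ be $\varepsilon_N$-solutions with $\varepsilon_N\to0$.

\emph{(a)} The pairs $(\mu^N,Y^N)$ are tight in $C([0,T];\mathcal P_1)\times L^2(0,T)$. Every limit in law $(\mu,Y)$ satisfies $\mu=\Xi(Y)$ and, for almost every $t$, almost surely,
$$Y_t=\E\Big[G(\mu_T)+c+\int_t^TF(s,\mu_s,Y_s)ds\,\Big|\,Y\mathbf 1_{[0,t]}\Big],\qquad V(t,\mu_t,Y_t)=c .$$
In particular, a solution of Problem \emph{(II)} can be a limit only if $V(t,\bar\mu_t,\bar y_t)=c$ for almost every $t$.

\emph{(b)} If $(\bar\mu,\bar y)$ is a transversal solution, then, with $K$ depending also on $\gamma$,
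\begin{equation}\label{chaos}
\sup_{0\le t\le T}\E\Big[\dd(\mu^N_t,\bar\mu_t)+|Y_t^N-\bar y_t|\Big]\le K\big(\varepsilon_N+N^{-\kappa}\big).
\end{equation}
\end{theorem}
{\it Proof.} (a) The process $Y^N$ is a uniformly bounded martingale plus a uniformly Lipschitz process. Hence $\E\int_0^{T-h}|Y^N_{t+h}-Y^N_t|^2dt\le Kh$. So $Y^N$ is bounded in $L^2(\Omega;H^{1/4}(0,T))$, and is tight in $L^2(0,T)$.

Let $\Xi^N(y)$ be the empirical flow of the forward equations of \eqref{sys}, with $y^{(N)}$ replaced by the input $y$. It is defined pathwise because the noise is additive. By Gronwall's inequality, $\Xi^N$ and $\Xi$ are $K$-Lipschitz from $L^2(0,T)$ to $C([0,T];\mathcal P_1)$, and $\mu^N$ is within $K\varepsilon_N$ of $\Xi^N(Y^N)$. For each fixed $y$, classical propagation of chaos gives $\Xi^N(y)\to\Xi(y)$ in probability. The convergence is therefore uniform on compact sets of inputs, and $\sup_t\dd(\mu_t^N,\Xi_t(Y^N))\to0$ in probability. This gives joint tightness and $\mu=\Xi(Y)$.

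Let $s<s'$, and let $H$ be a bounded continuous function on $L^2(0,T)$. The expression
$$\E\Big[H(Y\mathbf 1_{[0,s]})\int_s^{s'}\Big(Y_t-G(\mu_T)-c-\int_t^TF(v,\mu_v,Y_v)dv\Big)dt\Big]$$
is $O(\varepsilon_N)$ for $(\mu^N,Y^N)$, so it vanishes in the limit. By Lebesgue differentiation from the left, $Y_t$ is a function of $Y\mathbf 1_{[0,t]}$ for almost every $t$. Taking rational $s\uparrow t$ gives the first identity. The second follows by passing to the limit in $\E\int_0^T|V(t,\mu_t^N,Y^N_t)-c|dt$, which tends to $0$ by \eqref{mainest}.

(b) By transversality, the Lipschitz property of $V$ and \eqref{mainest},
$$\gamma|Y_t^N-\bar y_t|\le|V(t,\bar\mu_t,Y^N_t)-c|\le K\Big[\dd(\mu^N_t,\bar\mu_t)+\varepsilon_N+(1+\|\mu_t^N\|_2)N^{-\kappa}\Big].$$
Let $\bar x_i$ solve the first equation of \eqref{shoot} from $x_{i0}$ with noise $W_i$, and put $e(t)=\frac1N\sum_i\E|x_i(t)-\bar x_i(t)|$. The $\bar x_i(t)$ are i.i.d.\ with law $\bar\mu_t$, so \eqref{fg} gives $\E\dd(\mu^N_t,\bar\mu_t)\le e(t)+KN^{-\kappa}$. Thus $e(t)\le K\int_0^te(s)ds+K(\varepsilon_N+N^{-\kappa})$, and Gronwall's inequality gives \eqref{chaos}. \hfill$\Box$

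\medskip
The next example shows that ironing does more than choose among the solutions of Problem (II). Let $[v]$ be the projection of $v$ onto $[-1,1]$. Take $d=\sigma=1$, $T=2$, $f=0$, $c=0$, and
\begin{equation}\label{ex}
b=-[y]\ \text{ for }t<1,\qquad b=[y]\ \text{ for }t\ge1,\qquad g(x,\mu)=\Big[2\int v\,\mu(dv)\Big].
\end{equation}

\begin{proposition}\label{example}
Consider \eqref{ex} under \emph{(H3)}, where $\mu_0$ has mean $a$ with $0<|a|<1$. Problem \emph{(II)} has exactly one solution, and for it $\bar y\equiv[2a]$. However, $y^{(N)}(0)\to a\ne[2a]$ in probability, and
$$\mathbb P\big(y^{(N)}(T)=\pm1\big)\longrightarrow\frac{1\pm a}2 .$$
In particular, $\mu^N_T$ has no deterministic limit.
\end{proposition}
{\it Proof.} Along \eqref{shoot}, $\bar y$ is constant and the mean returns to $a$ at time $2$. This gives the first claim.

For finite $N$, the forward average satisfies $dx^{(N)}=\mp y^{(N)}dt+N^{-1/2}dW$ for a Brownian motion $W$, and $y^{(N)}$ is a martingale with values in $[-1,1]$. The decoupling field solves a viscous Burgers equation on each half of $[0,2]$. Let $\Gamma(v)=\int_0^v[2v']dv'$. The Cole--Hopf transformation on $[1,2]$ shows that, given $x^{(N)}(1)=w$, the average $x^{(N)}(2)$ has density proportional to
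\begin{equation}\label{dens}
\exp\Big(N\big(\Gamma(v)-\tfrac12(v-w)^2\big)\Big).
\end{equation}
It also shows that $y^{(N)}(1)=\Gamma_N'(w)$, where $N\Gamma_N(w)$ is the logarithm of the integral of \eqref{dens}. The maximum of $\Gamma(v)-\frac12(v-w)^2$ is $|w|+\frac14$, while on $|v|\le\frac12$ this function is at most $\frac12|w|+\frac18$. Hence $\Gamma_N\to|w|+\frac14$ uniformly, and $\mathbb P(|y^{(N)}(2)|=1)\to1$.

The Cole--Hopf transformation on $[0,1]$ gives $y^{(N)}(0)=x^{(N)}(0)-\langle w\rangle$, where $\langle w\rangle$ is the mean of the density proportional to $\exp\big(-N(\Gamma_N(w)+\frac12(w-x^{(N)}(0))^2)\big)$. The only minimizer of $|w|+\frac12(w-a)^2$ is $0$, so $y^{(N)}(0)\to a$ by Laplace's method. The martingale property now determines the two probabilities. \hfill$\Box$

\begin{remark}\emph{Shock values cannot be included in Corollary \ref{cor}(a). Start the example at time $1$ from a configuration with mean $h/N$. By \eqref{dens}, $y^{(N)}(1)\to\tanh h$. So at a shock, moving a single agent by a bounded distance changes the backward average by an amount of order one.}\end{remark}

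\section{Nash Equilibrium Analysis}

We first treat games with forward-backward states. Let $b$ and $f$ in \eqref{sys} depend also on a control $u_i$, which is progressively measurable for the full filtration and takes values in a compact subset of a Euclidean space. The cost of $\mathcal A_i$ is
$$J_i=\E\Big[\int_0^T\ell\big(t,x_i,\mu^N_t,y^{(N)},u_i\big)dt+h\big(y_i(0)\big)\Big].$$
We assume that (H1) holds with the control as a further Lipschitz variable, that $\ell$ is Lipschitz, and that $h$ is locally Lipschitz. This allows the quadratic cost on $y_i(0)$ used in \cite{HWX}.

Replacing $(\mu^N,y^{(N)})$ by a deterministic pair $(\bar\mu,\bar y)$ in the dynamics and the cost of $\mathcal A_i$ gives a limiting cost $\bar J_i$. A \emph{mean-field equilibrium} is a triple $(\bar\mu,\bar y,\bar u)$ with two properties. First, $\bar u(t,x)$ is a Lipschitz feedback which minimizes $\bar J_i$ over all controls. Second, $(\bar\mu,\bar y)$ solves Problem (II) for the coefficients obtained by inserting $\bar u$. Transversality refers to these coefficients.

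\begin{definition}
The decentralized strategies $u_j=\bar u(t,x_j)$, $1\le j\le N$, form an $\epsilon$-Nash equilibrium if no agent can lower its cost by more than $\epsilon$ by using another control while the others keep their feedbacks. This is required for every solution of the state system under the deviation.
\end{definition}

\begin{theorem}\label{epsnash}
Under the above assumptions and \emph{(H3)}, the decentralized strategies of a transversal mean-field equilibrium form an $\epsilon$-Nash equilibrium with $\epsilon=O(N^{-\kappa})$.
\end{theorem}
{\it Proof.} Suppose that $\mathcal A_i$ uses any control $u_i$. Then $(\bx,y^{(N)})$ is a $K/N$-solution for the closed-loop coefficients, because $e_i$ is bounded, $e_j=0$ for the other agents, and $|e_0|\le K/N$. So \eqref{chaos} holds uniformly in $u_i$. By Gronwall's inequality, $x_i(t)$ is within $KN^{-\kappa}$ in $L^1$ of the state of the limiting problem under the same control. The same is then true of $y_i(0)$, which is bounded. Thus $|J_i-\bar J_i(u_i)|\le KN^{-\kappa}$.

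When $\mathcal A_i$ also uses the Lipschitz feedback $\bar u$, the same argument gives $|J_i-\min\bar J_i|\le KN^{-\kappa}$. The two estimates prove the theorem. \hfill$\Box$

\begin{remark}\emph{Uniqueness of the mean-field equilibrium cannot replace transversality. Keep the dynamics \eqref{ex}, and let each agent choose a forecast $u_i\in[-1,1]$ at cost $\E\int_0^2(u_i-[y^{(N)}])^2dt$. The only mean-field equilibrium is $u_i\equiv[2a]$. By Proposition \ref{example}, the gain from switching to $u_i\equiv a$ tends to $2([2a]-a)^2>0$.}\end{remark}

We now turn to exact equilibria of forward games, in which the backward state arises as a shadow price. Write $x_i=(a_i,\vartheta_i)\in\R\times\R^{d-1}$, where $a_i$ is a controlled stock and $\vartheta_i$ is a random type. Let $\mu^{-i}$ be the empirical measure of the agents other than $\mathcal A_i$. The open-loop control $u_i$ takes values in a compact interval, and
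\begin{equation}\label{game}
\begin{aligned}
dx_i&=\big(u_i,b_0(\vartheta_i)\big)dt+\sigma dW_i,\\
J_i&=\E\Big[\int_0^T\big(\ell(\vartheta_i,\mu_t^{-i},u_i)-a_iF(\mu_t^{-i})\big)dt-a_i(T)\big(G(\mu^{-i}_T)+c\big)\Big].
\end{aligned}
\end{equation}

\begin{description}
\item[(H4)] $b_0,F,G,\ell$ are bounded, and $\ell$ is continuous, and $C^1$ and uniformly convex in $u$. The functions $b_0,F,G,\partial_u\ell$ are Lipschitz when measures carry the distance $\dd_0(\mu,\mu')=\inf\E[|X-X'|\wedge1]$, the infimum being over couplings.
\end{description}

No sign or symmetry condition is imposed on $F$, $G$ or $\ell$. The function
$$\hat u(\vartheta,\mu,y)=\mathop{\rm argmin}_u\{\ell(\vartheta,\mu,u)-uy\}$$
is bounded and Lipschitz. Let $U$ and $\mathcal S$ be built from the coefficients $b=(\hat u,b_0)$, $F$ and $G$.

\begin{theorem}\label{exact}
Under \emph{(H3)--(H4)}, for every $N\ge2$ the game \eqref{game} has exactly one open-loop Nash equilibrium. It has the form $u_i(t)=u_i^N(t,\bx(t))$. Suppose that $\dd(\mu_{\bx^N},\mu)\to0$ and $\sup_N\|\mu_{\bx^N}\|_2<\infty$. Then, for every $t$ and every $c$ outside the countable set $\mathcal S(t,\mu)$,
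$$\max_{1\le i\le N}\Big|u_i^N(t,\bx^N)-\hat u\big(\vartheta_i^N,\mu,U(t,\mu,c)\big)\Big|\longrightarrow0 .$$
Moreover, Theorem \ref{traj} applies to the equilibrium trajectories with $\varepsilon_N=K/N$.
\end{theorem}
{\it Proof.} Fix the controls of the other agents, so that $\mu^{-i}$ is fixed, and put
$$y_i(t)=\E\Big[G(\mu_T^{-i})+c+\int_t^TF(\mu_s^{-i})ds\,\Big|\,\mathcal F_t\Big].$$
By Fubini's theorem, $J_i$ equals $\E\int_0^T(\ell(\vartheta_i,\mu^{-i}_t,u_i)-u_iy_i)dt$ plus a term independent of $u_i$. So a profile is a Nash equilibrium if and only if $u_i=\hat u(\vartheta_i,\mu^{-i},y_i)$ for all $i$. This is an FBSDE with bounded Lipschitz coefficients and nondegenerate noise. By \cite{D} it has a unique solution from every initial time and state, given by a decoupling field. This defines $u_i^N$.

Since $\dd_0(\mu^{-i},\mu^N)\le1/N$, we have $|y_i-y^{(N)}|\le K/N$. Hence $(\bx,y^{(N)})$ is a $K/N$-solution, which proves the last assertion. The convergence follows from Corollary \ref{cor}(a), applied on $[t,T]$ with initial state $\bx^N$. \hfill$\Box$

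\section{Conclusions}

For bounded Lipschitz populations with additive nondegenerate noise, fully coupled through a scalar backward state-average, the large-population limit is governed by the ironed consistency condition. It determines the initial backward average outside a countable set of shifts, constrains every limit trajectory, and gives a test for the $\epsilon$-Nash property on any horizon.

Several questions are not settled here. Without transversality we describe the limit points of the trajectories, but we do not prove that their law is unique. The exponent $\kappa$ is not claimed to be optimal. The proof does not cover vector-valued backward averages, drifts that depend on the individual state $y_i$, coefficients unbounded in $x$, or state-dependent volatility such as that of \cite{HWX}.

\begin{thebibliography}{99}

\bibitem{BBBB} R. Barlow, D. Bartholomew, J. Bremner and H. Brunk. Statistical inference under order restrictions. Wiley, 1972.

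\bibitem{BWZ} E. Bayraktar, R. Wu and X. Zhang. Propagation of chaos of forward-backward stochastic differential equations with graphon interactions. arXiv:2202.08163.

\bibitem{Br} Y. Brenier. $L^2$ formulation of multidimensional scalar conservation laws. \emph{Arch. Ration. Mech. Anal.}, \textbf{193}, 1--19, 2009.

\bibitem{CD} R. Carmona and F. Delarue. Mean field forward-backward stochastic differential equations. \emph{Electron. Commun. Probab.}, \textbf{18}, 2013.

\bibitem{CDFP} A. Cecchin, P. Dai Pra, M. Fischer and G. Pelino. On the convergence problem in mean field games: a two state model without uniqueness. \emph{SIAM J. Control Optim.}, \textbf{57}, 2443--2466, 2019.

\bibitem{CDe} A. Cecchin and F. Delarue. Weak solutions to the master equation of potential mean field games. arXiv:2204.04315.

\bibitem{CDi} A. Cecchin and J. Dianetti. Convergence for linear quadratic potential mean field games. arXiv:2602.14842.

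\bibitem{DJS} S. Daudin, J. Jackson and B. Seeger. A selection principle for submodular potential mean field games. arXiv:2612.15559.

\bibitem{D} F. Delarue. On the existence and uniqueness of solutions to FBSDEs in a non-degenerate case. \emph{Stochastic Process. Appl.}, \textbf{99}, 209--286, 2002.

\bibitem{DF} F. Delarue and R. Foguen Tchuendom. Selection of equilibria in a linear quadratic mean-field game. \emph{Stochastic Process. Appl.}, \textbf{130}, 1000--1040, 2020.

\bibitem{FG} N. Fournier and A. Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. \emph{Probab. Theory Related Fields}, \textbf{162}, 707--738, 2015.

\bibitem{Gi} Y. Giga. Viscosity solutions with shocks. \emph{Comm. Pure Appl. Math.}, \textbf{55}, 431--480, 2002.

\bibitem{GM} P. J. Graber and A. R. M\'esz\'aros. On some mean field games and master equations through the lens of conservation laws. arXiv:2208.10360.

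\bibitem{HWX} J. Huang, S. Wang and H. Xiao. Mean field linear-quadratic-Gaussian (LQG) games of forward-backward stochastic differential equations. arXiv:1311.1876.

\bibitem{HMC} M. Huang, R. Malham\'e and P. Caines. Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle. \emph{Commun. Inf. Syst.}, \textbf{6}, 221--251, 2006.

\bibitem{ZH} Z. Huang. Mean field games with forward-backward state dynamics: maximum principle and well-posedness. arXiv:2612.25233.

\bibitem{Kr} S. N. Kruzhkov. First order quasilinear equations in several independent variables. \emph{Math. USSR Sb.}, \textbf{10}, 217--243, 1970.

\bibitem{La} D. Lacker. A general characterization of the mean field limit for stochastic differential games. \emph{Probab. Theory Related Fields}, \textbf{165}, 581--648, 2016.

\bibitem{LSU} O. Ladyzhenskaya, V. Solonnikov and N. Ural'tseva. Linear and quasilinear equations of parabolic type. American Mathematical Society, 1968.

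\bibitem{LL} J.-M. Lasry and P.-L. Lions. Mean field games. \emph{Japan J. Math.}, \textbf{2}, 229--260, 2007.

\bibitem{LT} M. Lauri\`ere and L. Tangpi. Convergence of large population games to mean field games with interaction through the controls. arXiv:2004.08351.

\bibitem{LS} P.-L. Lions and B. Seeger. Linear and nonlinear transport equations with coordinate-wise increasing velocity fields. arXiv:2307.05819.

\bibitem{MPY} J. Ma, P. Protter and J. Yong. Solving forward-backward stochastic differential equations explicitly: a four step scheme. \emph{Probab. Theory Related Fields}, \textbf{98}, 339--359, 1994.

\end{thebibliography}
\end{document}
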